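\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\EN}{\mathrm{EN}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimality of ensemble tests for a global null in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ensemble Burden test aggregates $B$ randomly weighted linear tests by the Cauchy combination. Liu, Liu and Lin showed that it is nearly Bahadur efficient when the dimension $p$ is fixed and $B$ is exponential in $p$. We prove a finite-level optimality theorem that allows $p$ to grow and compares the ensemble with every test. At level $\alpha$, no competitor can reduce the sample size by a factor $1+\epsilon$, except on a set of signal directions whose probability under the weight distribution is about $\alpha^{\epsilon}$. For any covariance matrix, it suffices to take $\log B$ slightly above $\sqrt{p\log(1/\alpha)}$. This threshold is sharp, including its constant. For well-conditioned covariance matrices, a power of $1/\alpha$ suffices whatever the dimension. In fixed dimension, we show that the ensemble approaches the oracle test at the best possible worst-case rate. Finally, every test is matched at every alternative by some ensemble of linear tests, up to a relative increase in sample size of order $\log\log(1/\alpha)/\log(1/\alpha)$, uniformly in $p$.
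\end{abstract}

\noindent\textbf{Keywords:} Bahadur efficiency; Cauchy combination; Complete class; Hypercontractivity; Random weights.

\section{Introduction}

\subsection{Global testing by ensembles}

Many problems require testing $H_0:\beta=0$ for a vector $\beta\in\mathbb R^p$ at a very small level $\alpha$. In whole genome sequencing studies, for example, $\beta$ collects the effects of a set of rare variants, and the effects are often expected to share a sign. The Burden test adds up the marginal score statistics. It can lose most of its power when these are negatively correlated.

Liu, Liu and Lin \cite{LLL} proposed to draw $B$ nonnegative weight vectors at random, carry out the linear test for each, and merge the p-values by the Cauchy combination \cite{LX}. Their main power result, Theorem 2 of \cite{LLL}, fixes $p$, the covariance matrix $\Sigma$ and the alternative $\beta$. It states that, with probability $1-\delta$, the Bahadur efficiency relative to the oracle test exceeds $1-\epsilon$ once $B$ is of order
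\begin{equation}\label{eq:old}
\log(1/\delta)\,(p-1)^{1/2}\{\lambda_{\max}/(\epsilon b_\beta)\}^{(p-1)/2}.
\end{equation}
Here $b_\beta=\beta^T\Sigma\beta/\|\beta\|^2$, and $\lambda_{\max}$ is the largest eigenvalue of $\Sigma$.

\subsection{Limitations of Bahadur efficiency}

This result leaves three matters open. First, Bahadur efficiency in fixed dimension separates tests poorly. The chi-squared test ignores the sign information and still has efficiency one. Second, the limit treats $p$ as negligible compared with $\log(1/\alpha)$, whereas the data analysis in \cite{LLL} has a median $p$ of 60 and $\log(1/\alpha)\approx17$. For large $p$ the oracle is out of reach: even when $\Sigma=I$, the worst-case noncentrality needed against same-sign alternatives grows like $\sqrt p$ \cite{WWG}. The ensemble should then be compared with the tests that could actually be used. Third, \eqref{eq:old} is exponential in $p$.

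\subsection{Main results}

Write $L=\log(1/\alpha)$ and $\ell=\log L$.

\textit{Optimality against all tests.} Theorem~\ref{thm:main} bounds, at a finite level and for every $p$ and $\Sigma$, the probability of the signal directions at which a competitor beats the ensemble. With enough base tests, the bound is essentially $\alpha^\epsilon$ for a factor $1+\epsilon$ in sample size.

\textit{The number of base tests.} It suffices that $\log B=(1+o(1))\sqrt{pL}$, with no dependence on the conditioning of $\Sigma$. Theorem~\ref{thm:lower} shows that the constant $1$ cannot be lowered. If $\lambda_{\max}/b_\beta$ is bounded at the single direction $\beta=\one_p$, then $B=\alpha^{-O(1)}$ suffices for all $p$.

\textit{Comparison with the oracle.} Theorem~\ref{thm:oracle} contains Theorem 2 of \cite{LLL} as a limiting case. In fixed dimension it gives efficiency at least $1-\{p-1+o(1)\}\ell/(2L)$ at all same-sign alternatives simultaneously, and shows that no test has a better worst case to this order.

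\textit{Completeness.} Theorem~\ref{thm:complete} removes the exceptional set by a choice of weights. Given any test, some ensemble has relative efficiency at least $1-C\ell/L$ at every alternative, with $C$ free of $p$ and $\Sigma$.

\subsection{Related work}

Recent work on Cauchy combinations includes Ota \cite{Ota}, who studies fixed-level calibration and power under equicorrelation, and Ouyang et al.\ \cite{Ouy}, who prove tail calibration and consistency for combined random projection tests. We know of no earlier bound on the sample size of such a test relative to arbitrary competitors in growing dimension.

The closest result in form to Theorem~\ref{thm:main} is that of Kock and Preinerstorfer \cite{KP}. They show that any test improves on the consistency set of the chi-squared test only on a set of vanishing relative volume. Theorem~\ref{thm:main} concerns sample sizes up to a factor $1+\epsilon$, arbitrary distributions of directions, and finite ensembles. The principle that a mixture can be beaten only on a set of small prior mass is classical in information theory \cite{MF,BH}. Good and Wilson \cite{Good,Wil} linked harmonic means of p-values to Bayes factors.

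Logarithmic Bahadur deficiencies in fixed dimension go back to Kallenberg \cite{Kal}. Theorem~\ref{thm:complete} is an approximate complete class theorem. Birnbaum's exact theorem \cite{Bir} concerns the much larger class of all convex acceptance regions. De, Nadimpalli and Servedio \cite{DNS}, building on a construction of Nazarov, showed that $2^{\Theta(\sqrt p)}$ half-spaces are necessary and sufficient to approximate a ball in Gaussian measure. This is a geometric precursor of the threshold $\sqrt{pL}$.

Our proofs adapt several known ideas. Smoothing a test by a Markov semigroup and applying (reverse) hypercontractivity is used in \cite{LvHV} and, to trade signal strength against error probabilities, in \cite{NW}. The sampling step in Theorem~\ref{thm:main} is a soft covering argument \cite{HV}. The greedy step in Theorem~\ref{thm:complete} is modeled on Feinstein's maximal codes \cite{Fei}.

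\subsection{Outline}

Section~\ref{sec:burden} treats the ensemble Burden test. Section~\ref{sec:complete} presents the completeness theorem, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Supplementary Materials that follow.

\section{The ensemble Burden test}\label{sec:burden}

\subsection{The model and relative efficiency}

As in \cite{LLL}, we observe
\[
S\sim N_p(\sqrt n\,\Sigma\beta,\Sigma),
\]
where $\Sigma$ is known and has rank $d\ge1$. We treat $n>0$ as a real number and consider only alternatives with $\beta^T\Sigma\beta>0$. A test is a measurable function $\varphi(S)\in[0,1]$. It may depend on $\Sigma$, $\alpha$ or a targeted alternative, but not on $n$. It has level $\alpha$ if its null expectation is at most $\alpha$.

Fix a power $\gamma\in[1/2,1)$. Let $N_\varphi(\beta)$ be the infimum of the $n$ at which $\varphi$ has power at least $\gamma$ against $\beta$, and put
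\[
\Eff(\psi,\varphi;\beta)=N_\varphi(\beta)/N_\psi(\beta).
\]
The ratio is read as $\infty$ if $N_\varphi(\beta)=\infty$. Its limit as $\alpha\to0$ is the Bahadur efficiency. The oracle test $T_\beta$ is the two-sided test of size $\alpha$ based on $\beta^TS$.

Throughout, $\alpha\le\alpha_0$. \emph{Unless stated otherwise, $\alpha_0>0$ and the constants $C$ depend only on $\gamma$.}

\subsection{The test and its type I error}

Let $w_1,\dots,w_B$ be drawn independently from a distribution $\mu$ under which $w^T\Sigma w>0$ almost surely. The choice in \cite{LLL} is the uniform distribution $\mu_+$ on $\mathcal S_p^+$, the set of nonnegative unit vectors. Put
\[
P_i=2\Phi\Big(-\frac{|w_i^TS|}{\sqrt{w_i^T\Sigma w_i}}\Big),\qquad T=\frac1B\sum_{i=1}^B\cot(\pi P_i).
\]
The ensemble test $\EN$ rejects when $T>t$. Its size and power are computed conditionally on the weights.

The Cauchy cutoff $t=\cot(\pi\alpha)$ is justified in \cite{LLL} for fixed $B$. For growing $B$ we use the following bound, which is a variant of the harmonic mean bound of Vovk and Wang \cite{VW}.

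\begin{proposition}\label{prop:size}
For all $p$, $\Sigma$, $B$ and weights, the cutoff $t_*=\log(eB)/\alpha$ gives a test of level $\alpha$.
\end{proposition}

Theorems~\ref{thm:main} and~\ref{thm:oracle} hold for \emph{every cutoff $t\le t_*$}. They therefore cover the valid cutoff $t_*$, the exact critical value, and the Cauchy cutoff.

\subsection{Optimality against all tests}

Define
\[
\Gamma(d,x)=\frac d2\log\Big(1+2\sqrt{x/d}+2x/d\Big).
\]
Since $1+y+y^2/2\le e^y$ for $y\ge0$, we have $\Gamma(d,x)\le\sqrt{dx}$. For fixed $d$, $\Gamma(d,x)$ is logarithmic in $x$.

\begin{theorem}\label{thm:main}
Let $p$, $\Sigma$, $\mu$ and $B$ be arbitrary, and let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $t\le t_*$.

(i) With probability at least $1-\delta$ over the weights, every test $\varphi$ of level $\alpha$ satisfies
\begin{equation}\label{eq:main}
\mu\Big\{\beta:\Eff(\EN,\varphi;\beta)<\frac1{1+\epsilon}\Big\}
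\le\log(eB)\,\alpha^\epsilon e^{C\sqrt{\epsilon L\ell}}+\log(e/\delta)\frac{B_0}B,
\end{equation}
where $B_0=L^3\exp\{\Gamma(d,(1+\epsilon)L)+C\sqrt{d\ell}\,\}$.

(ii) If $\mu=\mu_+$ and $\kappa=p\lambda_{\max}/(\one_p^T\Sigma\one_p)$ is finite, the same statement holds with $B_0=\alpha^{-40\kappa}$.
\end{theorem}

The competitor may be chosen after the weights are drawn. It may be the chi-squared test, the constrained likelihood ratio test, or a Bayes test for any prior. Efficiency is unchanged when $\beta$ is multiplied by a positive constant, so \eqref{eq:main} is a statement about directions. Nonpositive effects are covered by applying it to $\varphi(-S)$.

\begin{corollary}\label{cor}
Let $\alpha\to0$, with $p$, $\Sigma$, $\mu$ and $B$ depending on $\alpha$ and $\log\log(eB)=o(L)$. Suppose that either

(a) $\log B\ge(1+\zeta)\sqrt{dL}$ for a fixed $\zeta>0$, or

(b) $\mu=\mu_+$ and $B\ge\alpha^{-41\kappa}$.

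\noindent Then, for each fixed $\epsilon>0$, the left side of \eqref{eq:main} tends to zero in probability, uniformly over all tests of level $\alpha$.
\end{corollary}

Case (a) allows any $\Sigma$ and any $p$ with $\log p=o(L)$. Case (b) places no restriction on $p$. For example, $\kappa=1$ for every nonnegative exchangeable correlation.

The reason for the theorem is as follows. The reciprocal p-value of a linear test dominates the likelihood ratio of every alternative in its direction. Hence the ensemble can miss a set of directions that a competitor detects only if that set has mass below roughly $t$ times the competitor's level. Increasing the sample size by a factor $1+\epsilon$ lowers that level from $\alpha$ to about $\alpha^{1+\epsilon}$, while $t$ is about $1/\alpha$.

\begin{remark}\rm
The exponent in $\alpha^\epsilon$ is sharp. Let $\Sigma=I_2$, $\epsilon<\epsilon'<2$, $B=\lceil\alpha^{-3}\rceil$ and $t\ge\cot(\pi\alpha)$. Let $\mu$ put mass $m=\alpha^{\epsilon'}$ on $e_1$ and the rest on $e_2$. With probability tending to one, at most $2mB$ weights equal $e_1$. Rejection then requires a p-value below $8m\alpha$ in the first coordinate or below $4\alpha$ in the second. At $e_1$ the ensemble thus needs noncentrality at least $(2+o(1))(1+\epsilon')L$, while the oracle needs $(2+o(1))L$. The exceptional set has mass at least $\alpha^{\epsilon'}$.
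\end{remark}

\subsection{Efficiency relative to the oracle test}

The next theorem has no exceptional set. Write $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\begin{theorem}\label{thm:oracle}
Let $t\le t_*$ and $\epsilon\in(0,1)$.

(i) Suppose that a fraction at least $m>0$ of the weights satisfy
$(w_i^T\Sigma\beta)^2\ge(1-\epsilon)(w_i^T\Sigma w_i)(\beta^T\Sigma\beta)$. Then
\[
\Eff(\EN,T_\beta;\beta)\ge\frac{1-\epsilon-C\alpha}{1+2z_\alpha^{-2}\log\{8\log(eB)/m\}}.
\]

(ii) Let $p\ge2$, $\mu=\mu_+$, $\beta\in\pm\mathcal S_p^+$ and $m_0=\sqrt{2/(\pi p)}\,(\epsilon b_\beta/\lambda_{\max})^{(p-1)/2}$. If $B\ge8\log(1/\delta)/m_0$, then (i) applies with $m=m_0/2$ with probability at least $1-\delta$.

(iii) Fix $p\ge2$ and a nonsingular $\Sigma$, let $\mu=\mu_+$, and let $\alpha\to0$. If $B\ge L^{p/2}$ and $\log\log B=o(\ell)$, then with probability tending to one,
\[
\inf_{\beta\in\pm\mathcal S_p^+}\Eff(\EN,T_\beta;\beta)\ge1-\{p-1+o(1)\}\frac{\ell}{2L}.
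\]
Conversely, uniformly over tests $\varphi$ of level $\alpha$,
\[
\inf_{\beta\in\mathcal S_p^+}\Eff(\varphi,T_\beta;\beta)\le1-\{p-1+o(1)\}\frac{\ell}{2L}.
\]
\end{theorem}

Letting $\alpha\to0$ with $B$ fixed in (i) and (ii) recovers Theorem 2 of \cite{LLL}, with the number of base tests \eqref{eq:old}.

\subsection{The number of base tests $B$}

Negative exchangeable correlation is the example that motivates the ensemble in \cite{LLL}. In its extreme form, it shows that condition (a) of Corollary~\ref{cor} is sharp. Let $\chi^2$ denote the chi-squared test of size $\alpha$ with $d$ degrees of freedom.

\begin{theorem}\label{thm:lower}
Let $\Sigma$ be the exchangeable correlation matrix with correlation $-1/(p-1)$, let $\mu=\mu_+$, and let $t\ge\cot(\pi\alpha)$. Suppose that $\alpha\to0$, $L=o(p)$, $\log p=o(L)$ and $\log B\le\vartheta\sqrt{pL}$ for a fixed $\vartheta\in(0,1)$. Then, for every fixed $e_0>2\vartheta/(1+\vartheta^2)$,
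\[
\mu_+\{\beta:\Eff(\EN,\chi^2;\beta)>e_0\}\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

Note that $2\vartheta/(1+\vartheta^2)<1$. Thus the test of \cite{LLL} undergoes a transition at $\log B=\sqrt{pL}$. Below the threshold it loses to the chi-squared test at almost all directions. Just above it, any given test can beat it only on a vanishing fraction of directions.

\section{Ensembles form an asymptotically complete class}\label{sec:complete}

No single test matches all competitors at all alternatives in high dimension. For a given competitor, however, a suitable weight distribution removes the exceptional set. The alternatives need not have a common sign.

\begin{theorem}\label{thm:complete}
Let $p$ and $\Sigma$ be arbitrary, let $\mathcal W$ be any nonempty set of vectors with $w^T\Sigma w>0$, and let $\varphi$ be any test of level $\alpha$. There is a finitely supported distribution $\mu$ on $\mathcal W$ with the following property. If $\delta\in(0,1)$ and
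\[
B\ge\log(e/\delta)\exp\{C(L+\sqrt{dL}\,)\},
\]
then, with probability at least $1-\delta$, the ensemble test with its exact level $\alpha$ critical value satisfies
\[
\inf_{\beta\in\mathcal W}\Eff(\EN,\varphi;\beta)\ge1-C\,\frac{\log\log(1/\alpha)}{\log(1/\alpha)}.
\]
\end{theorem}

The loss is independent of $p$, $\Sigma$, $\mathcal W$ and $\varphi$. For same-sign alternatives the weights can be taken in $\mathcal S_p^+$, because $w$ and $-w$ give the same base test. Other choices of $\mathcal W$ cover mixed signs and sparse effects. In this model, therefore, ensembles of linear tests can match quadratic tests such as SKAT and sparse tests such as the Higher Criticism. They also attain the minimax sample size over any class $\mathcal W$, up to the same factor.

\section{Discussion}\label{sec:disc}

The ensemble Burden test is nearly optimal for the directions that its weights represent, and this remains true in dimensions where the oracle cannot be approached. By Theorem~\ref{thm:complete}, only the choice of weights matters to first order. Nothing is lost by using linear base tests and the Cauchy combination.

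The results have limitations. The constants are not optimized, so the bounds are not numerical guarantees at $\alpha=10^{-8}$. Unlike \eqref{eq:old}, the threshold $B_0$ grows as $\alpha$ decreases, and for fixed $p$ Theorem~\ref{thm:oracle} needs fewer base tests. We do not claim that the Cauchy cutoff remains valid for growing $B$. Theorem~\ref{thm:lower} does not cover cutoffs below the Cauchy cutoff. Finally, the weights in Theorem~\ref{thm:complete} depend on the competitor, and we do not give an efficient algorithm for them.

\appendix
\section*{Supplementary Materials}

\section{Notation and lemmas}

Write $\Sigma=RR^T$, where $R$ is $p\times d$. Then $S=RZ$ with
\[
Z=\theta+\xi,\qquad\theta=\sqrt nR^T\beta,\qquad\xi\sim N_d(0,I).
\]
We regard tests as functions of $Z$ and write $\Pb_\theta$ and $\E_\theta$. The likelihood ratio against $\Pb_0$ is $\Lambda_\theta(z)=\exp(\theta\cdot z-\|\theta\|^2/2)$. Let $u(w)=R^Tw/\|R^Tw\|$ and $u_i=u(w_i)$. We also write $\mu$ for the law of $u(w)$. For a unit vector $u$, let
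\[
r_\varphi(u)=\inf\{r\ge0:\E_{ru}\varphi\ge\gamma\},
\]
so that $N_\varphi(\beta)=r_\varphi(u(\beta))^2/(\beta^T\Sigma\beta)$. Power functions are continuous. Hence the infimum is attained when finite, and $r_\varphi$ is lower semicontinuous. By the Neyman--Pearson lemma, a test of level $a$ and power at least $g$ at $ru$ must have
\begin{equation}\label{eq:NP}
r\ge\Phi^{-1}(1-a)+\Phi^{-1}(g).
\end{equation}
In particular, $r_\varphi^2\ge L$ for every test of level $\alpha$. Throughout, $\eta=L^{-2}$.

Let $G(x)=1/\{2\Phi(-|x|)\}$, so that $1/P_i=G(u_i\cdot Z)$. This function is even, and it is convex because $\Phi$ is increasing and log-concave. Standard properties of Mills' ratio show that $G(x)e^{-x^2/2}$ increases with $|x|$ and that
\[
\max\{1,\sqrt{\pi/2}\,|x|\}\,e^{x^2/2}\le G(x)\le C(1+|x|)e^{x^2/2}.
\]
Since $\int_0^\infty re^{rx-r^2/2}dr=1+\sqrt{2\pi}\,x\Phi(x)e^{x^2/2}$, it follows that
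\begin{equation}\label{eq:dom}
\Lambda_{ru}(z)\le G(u\cdot z),\qquad\int_0^\infty r\Lambda_{ru}(z)\,dr\le3G(u\cdot z).
\end{equation}
For $0<x<1$ we have $\pi\cot(\pi x)=1/x-\sum_{k\ge1}\{(k-x)^{-1}-(k+x)^{-1}\}$. Replacing $k+x$ by the larger number $k+2-x$ makes the sum telescope, and gives
\begin{equation}\label{eq:cot}
\frac1x-\frac2{1-x}\le\pi\cot(\pi x)\le\frac1x.
\end{equation}

We use three further standard facts.

\textit{Chernoff's bounds.} A sum $Y$ of independent $[0,1]$-valued variables with $\E Y=m$ satisfies $\Pb(Y\le m/2)\le e^{-m/8}$ and $\Pb(Y\ge2m)\le e^{-m/3}$.

\textit{Anderson's inequality} \cite{And}. For a symmetric convex set $K$, $\Pb_{ru}(K)$ is nonincreasing in $r\ge0$.

\textit{Chi-squared tails} \cite{LM}. Each of the events $\|\xi\|^2>d+2\sqrt{dx}+2x$ and $\|\xi\|^2<d-2\sqrt{dx}$ has probability at most $e^{-x}$.

For $L\le x\le2L$, put
\[
A_\chi(x)=\{z:\|z\|^2>d+2\sqrt{dx}+2x\},\qquad s_\chi(x)=2\sqrt{dx}+2x+C\sqrt{d+L}.
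\]
The variable $\|Z\|^2$ has mean $d+\|\theta\|^2$ and variance $2d+4\|\theta\|^2$. Apply Chebyshev's inequality at $\|\theta\|^2=s_\chi(x)$, and then Anderson's inequality. For $C$ large this gives
\begin{equation}\label{eq:chi}
\Pb_0(A_\chi(x))\le e^{-x},\qquad\Pb_\theta(A_\chi(x))\ge\gamma\quad\text{if }\|\theta\|^2\ge s_\chi(x).
\end{equation}

\begin{lemma}\label{lem:harm}
Let $U_1,\dots,U_J$ be arbitrarily dependent positive variables with $\Pb(U_j\le x)\le x$ for all $x>0$, and let $y>0$.

(a) $\Pb(J^{-1}\sum_j1/U_j>y)\le2\log(eJ)/y$.

(b) If $0<\omega_j\le y$, then $\Pb(\sum_j\omega_j/U_j>y)\le\sum_j(\omega_j/y)\log(ey/\omega_j)$.
\end{lemma}

\begin{proof}
Let $E$ be the event in (a) and $a=\Pb(E)$. On $E$ we have $\sum_j\min\{1,(JyU_j)^{-1}\}\ge1$. Hence
\[
a\le J\int_0^a\min\{1,(Jyx)^{-1}\}\,dx\le\frac{1+\log_+(Jya)}y\le\frac{\log(eJ)}y+\frac a2,
\]
which proves (a). For (b), apply Markov's inequality to $\sum_j\min\{1,\omega_j/(yU_j)\}$.
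\end{proof}

Lemma~\ref{lem:harm} applies to the $P_i$ under $\Pb_0$. By Anderson's inequality, it applies to the $1-P_i$ under every $\Pb_\theta$. Let
\[
H(z)=\frac1B\sum_{i=1}^BG(u_i\cdot z),\qquad H^-=\frac1B\sum_{i=1}^B\frac1{1-P_i}.
\]
The function $H$ is even and convex, and $H-2H^-\le\pi T\le H$ by \eqref{eq:cot}.

\begin{proof}[Proof of Proposition~\ref{prop:size}]
We have $\Pb_0(T>t_*)\le\Pb_0(H>\pi t_*)\le2\alpha/\pi$.
\end{proof}

Similarly, $\Pb_\theta(H^->2t_*)\le\alpha$. Therefore, for all $\theta$ and all $t\le t_*$,
\begin{equation}\label{eq:TH}
\Pb_\theta(T>t)\ge\Pb_\theta(H>8t_*)-\alpha,\qquad\Pb_0(H>8t_*)\le\alpha.
\end{equation}

The next lemma recovers a small loss of power.

\begin{lemma}\label{lem:recover}
Let $K$ be convex, with $\Pb_0(K^c)\le\alpha$ and $\Pb_\theta(K^c)\ge\gamma-4\eta$. Then $\Pb_{\lambda\theta}(K^c)\ge\gamma+\alpha$ for all $\lambda\ge1+1/L$.
\end{lemma}

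\begin{proof}
Marginals of log-concave functions are log-concave \cite{Pre}, so $f(\lambda)=\Pb_{\lambda\theta}(K)$ is log-concave. Also $f(1)/f(0)\le2/3$ for small $\alpha$. Hence
\[
f(\lambda)\le f(1)\{f(1)/f(0)\}^{\lambda-1}\le(1-\gamma+4L^{-2})(2/3)^{1/L}\le1-\gamma-\alpha
\]
when $L$ is large.
\end{proof}

The last lemma lowers the level of an arbitrary test at a small cost in sample size.

\begin{lemma}\label{lem:boost}
Let $\varphi$ have level $\alpha$, and let $\ell/L\le\epsilon\le1$. There is a Borel set $A_\varphi$ such that
\[
\Pb_0(A_\varphi)\le C\alpha^{1+\epsilon}e^{5\sqrt{\epsilon L\ell}},\qquad
\Pb_{\lambda\theta}(A_\varphi)\ge\E_\theta\varphi-\eta
\]
for all $\theta$ and all $\lambda\ge\sqrt{1+\epsilon}$.
\end{lemma}

\begin{proof}
Let $O_\rho f(z)=\E f(\rho z+\sqrt{1-\rho^2}\,\xi)$ be the Ornstein--Uhlenbeck operator, and take norms under $\Pb_0$. We use two theorems. Nelson's inequality \cite{Nel} states that $\|O_\rho f\|_\nu\le\|f\|_{1+\rho^2(\nu-1)}$ for $\nu\ge1$. Stein's maximal theorem \cite[Chapter III]{Ste} states that $\|\sup_{0<\rho\le1}|O_\rho f|\,\|_2\le C\|f\|_2$ with an absolute constant.

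Put $\rho_0=(1+\epsilon)^{-1/2}$ and $A_\varphi=\bigcup_{0<\rho\le\rho_0}\{O_\rho\varphi>\eta\}$, which is an open set. For $\lambda\ge1/\rho_0$,
\[
\E_\theta\varphi=\E_{\lambda\theta}O_{1/\lambda}\varphi\le\eta+\Pb_{\lambda\theta}(A_\varphi).
\]
Now let $g=O_{\rho_0}\varphi$ and $\nu=2\sqrt{\epsilon L/\ell}\ge2$. For $\rho\le\rho_0$, Jensen's inequality gives $(O_\rho\varphi)^{\nu/2}\le O_{\rho/\rho_0}(g^{\nu/2})$. Markov's inequality, the two theorems and $0\le\varphi\le1$ then yield
\[
\Pb_0(A_\varphi)\le C\eta^{-\nu}\E_0g^\nu\le C\eta^{-\nu}\alpha^{\nu(1+\epsilon)/(\nu+\epsilon)}
\le C\alpha^{1+\epsilon}\exp(2\nu\ell+2\epsilon L/\nu).
\]
The last exponent equals $5\sqrt{\epsilon L\ell}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

If $\epsilon L<2\ell$, the right side of \eqref{eq:main} is at least one for $C\ge2$. So assume $\epsilon L\ge2\ell$, and define $\epsilon_1$ by
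\[
(1+\epsilon_1)(1+1/L)^2=1+\epsilon.
\]
Then $\ell/L\le\epsilon-4/L\le\epsilon_1\le\epsilon$.

The argument uses a reference region $A_0$, a set $\mathcal U_0$ of directions and a number $\bar s$. They depend on neither $\varphi$ nor the drawn weights, and satisfy
\begin{equation}\label{eq:ref}
\Pb_0(A_0)\le\alpha^{1+\epsilon_1},\qquad\mu(\mathcal U_0^c)\le2\alpha,\qquad
\Pb_{ru}(A_0)\ge\gamma\quad\text{for }u\in\mathcal U_0,\ r\ge\sqrt{\bar s}.
\end{equation}
We choose them in Step 4.

\medskip\noindent\textit{Step 1: an envelope for the likelihood ratios.}
Let $a=d/(d+\bar s)$, and let $q$ be the density of $N_d(0,I/a)$ relative to $\Pb_0$. If $\|\theta\|^2\le\bar s$ and $Z=\theta+\xi$, then $a\bar s=(1-a)d$ gives
\[
\log\frac{\Lambda_\theta(Z)}{q(Z)}=\frac d2\log\frac1a+\frac{a\|Z\|^2-\|\xi\|^2}2
\le\frac d2\log\frac1a+a\,\theta\cdot\xi+\frac{1-a}2(d-\|\xi\|^2).
\]
Both $a^2\|\theta\|^2$ and $(1-a)^2d$ are at most $\min(d,\bar s)$. The normal and chi-squared tail bounds therefore give
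\begin{equation}\label{eq:env}
\Pb_\theta(\Lambda_\theta>Mq)\le\eta,\qquad\text{where }\log M=\frac d2\log\Big(1+\frac{\bar s}d\Big)+C\sqrt{\min(d,\bar s)\,\ell}.
\end{equation}

\medskip\noindent\textit{Step 2: a deterministic proxy for the ensemble.}
Let $k=8\log\{1/(\alpha\eta\delta)\}$, and define
\[
F(z)=\int\min\{G(u\cdot z),Mq(z)\}\,d\mu(u),\qquad
W=\{z:F(z)>16t_*+kMq(z)/B\}.
\]
Fix $z\in W$. The $B$ variables $\min\{G(u_i\cdot z)/(Mq(z)),1\}$ are independent, and their sum has mean $BF(z)/(Mq(z))>k$. By Chernoff's bound, the probability over the weights that $H(z)\le8t_*$ is at most $e^{-k/8}=\alpha\eta\delta$.

Let $r_W(u)=\inf\{r\ge0:\Pb_{ru}(W)\ge\gamma-3\eta\}$, and put
\[
D_0=\big\{u:r_W(u)<\infty,\ \Pb_{r_W(u)u}(W\cap\{H\le8t_*\})>\eta\big\}.
\]
By Fubini's theorem and Markov's inequality, the expectation of $\mu(D_0)$ over the weights is at most $\alpha\delta$. So $\mu(D_0)\le\alpha$ with probability at least $1-\delta$. This event does not involve $\varphi$, and we work on it from now on.

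If $u\notin D_0$ and $r_W(u)<\infty$, then $\Pb_{r_W(u)u}(H>8t_*)\ge\gamma-4\eta$. Lemma~\ref{lem:recover} with $K=\{H\le8t_*\}$, together with \eqref{eq:TH}, gives
\begin{equation}\label{eq:proxy}
r_{\EN}(u)\le(1+1/L)\,r_W(u).
\end{equation}

\medskip\noindent\textit{Step 3: comparison with $\varphi$.}
Apply Lemma~\ref{lem:boost} with $\epsilon_1$. Put $A=A_\varphi\cup A_0$ and
\[
\bar r(u)=\min\{\sqrt{1+\epsilon_1}\,r_\varphi(u),\sqrt{\bar s}\},\qquad
D=\{u\in\mathcal U_0:r_W(u)>\bar r(u)\}.
\]
For $u\in D$ and $\theta=\bar r(u)u$, we have $\Pb_\theta(A)\ge\gamma-\eta$ and $\Pb_\theta(W)<\gamma-3\eta$. By \eqref{eq:env} and \eqref{eq:dom},
\[
\eta\le\Pb_\theta\big((A\setminus W)\cap\{\Lambda_\theta\le Mq\}\big)
\le\E_0\big[1_{A\setminus W}\min\{G(u\cdot Z),Mq(Z)\}\big].
\]
Integrate over $u\in D$. The definition of $W$ and $\E_0q=1$ give
\[
\eta\,\mu(D)\le\E_0[1_{A\setminus W}F]\le16t_*\Pb_0(A)+kM/B.
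\]
For $u\in\mathcal U_0\setminus(D\cup D_0)$, \eqref{eq:proxy} gives $r_{\EN}(u)^2\le(1+\epsilon)r_\varphi(u)^2$. Moreover, $\alpha^{\epsilon_1}\le e^4\alpha^\epsilon$ and $k\le16L\log(e/\delta)$. The left side of \eqref{eq:main} is therefore at most
\[
3\alpha+CL^2\log(eB)\,\alpha^\epsilon e^{5\sqrt{\epsilon L\ell}}+\log(e/\delta)\frac{16L^3M}B.
\]
Since $\ell\le\sqrt{\epsilon L\ell}$, the first two terms are bounded by the first term of \eqref{eq:main}. It remains to arrange that $16L^3M\le B_0$.

\medskip\noindent\textit{Step 4: the reference region.}
For (i), take $x=(1+\epsilon_1)L$, $A_0=A_\chi(x)$ and $\bar s=s_\chi(x)$, and let $\mathcal U_0$ contain all directions. Then \eqref{eq:ref} follows from \eqref{eq:chi}. Also
\[
\frac d2\log\Big(1+\frac{\bar s}d\Big)\le\Gamma(d,x)+\frac{Cd\sqrt{d+L}}{d+2x}\le\Gamma(d,(1+\epsilon)L)+C\sqrt d,
\]
which proves (i).

For (ii), note that $\kappa\ge1$. If $p<25\kappa L$, the $B_0$ of (i) is at most $\alpha^{-8\kappa}$ for small $\alpha$, and we are done.

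Suppose that $p\ge25\kappa L$. A vector with law $\mu_+$ is $X/\|X\|$, where the $X_j$ are absolute values of independent standard normal variables. The variable $\one_p^T\Sigma X$ has mean $\sqrt{2/\pi}\,\one_p^T\Sigma\one_p$. As a function of the normal variables, its Lipschitz constant is at most $\|\Sigma\one_p\|\le(\lambda_{\max}\one_p^T\Sigma\one_p)^{1/2}$. Gaussian concentration gives
\[
\Pb\big(\one_p^T\Sigma X<\tfrac12\one_p^T\Sigma\one_p\big)\le\exp\{-(\sqrt{2/\pi}-\tfrac12)^2p/(2\kappa)\}\le e^{-p/(25\kappa)}\le\alpha.
\]
Also $\Pb(\|X\|^2>2p)\le e^{-p/8}\le\alpha$. Outside these two events, $u(X)\cdot u_*\ge(8\kappa)^{-1/2}$, where $u_*=u(\one_p)$. Hence \eqref{eq:ref} holds with
\[
A_0=\{z:u_*\cdot z>2\sqrt L\},\qquad\mathcal U_0=\{u:u\cdot u_*\ge(8\kappa)^{-1/2}\},\qquad\bar s=72\kappa L.
\]
Now $\log M\le36\kappa L+C\sqrt{\kappa L\ell}$, so $16L^3M\le\alpha^{-40\kappa}$. This proves (ii). \qed

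\begin{proof}[Proof of Corollary~\ref{cor}]
The exceptional set grows as $\epsilon$ decreases, so we may assume that $\epsilon\le1$ and, in case (a), that $\sqrt{1+\epsilon}<1+\zeta$. The first term of \eqref{eq:main} is $\alpha^{\epsilon-o(1)}$. In case (a), $\log B_0\le(\sqrt{1+\epsilon}+o(1))\sqrt{dL}$. Thus $B_0/B\to0$ in both cases, and $\delta$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}

Let $y=\Phi^{-1}(\gamma)\ge0$. The power of the oracle test at $ru(\beta)$ lies between $\Phi(r-z_\alpha)$ and $\Phi(r-z_\alpha)+\alpha/2$. It therefore reaches $\gamma$ at a radius in $[z_\alpha+y-C\alpha,\,z_\alpha+y]$.

\medskip\noindent(i) Let $u=u(\beta)$. Change signs so that the specified $u_i$ satisfy $u_i\cdot u\ge\sqrt{1-\epsilon}$, and let $v$ be their average. Then $\|v\|\le1$ and $v\cdot u\ge\sqrt{1-\epsilon}$. Jensen's inequality gives $H(Z)\ge mG(v\cdot Z)$.

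Define $x>0$ by $x^2=z_\alpha^2+2\log\{8\log(eB)/m\}$. Then
\[
G(x)\ge G(z_\alpha)e^{(x^2-z_\alpha^2)/2}=8t_*/m.
\]
By \eqref{eq:TH}, the power at $ru$ is at least $\Pb_{ru}(v\cdot Z>x)-\alpha$. Hence
\[
\sqrt{1-\epsilon}\,r_{\EN}(u)\le x+\Phi^{-1}(\gamma+\alpha)\le x+y+C\alpha.
\]
The claim follows because $(z_\alpha+y)/(x+y)\ge z_\alpha/x$.

\medskip\noindent(ii) We may assume that $\beta\in\mathcal S_p^+$. For unit vectors $w$,
\begin{equation}\label{eq:angle}
1-\{u(w)\cdot u(\beta)\}^2=\min_{c\in\mathbb R}\frac{\|R^T(\beta-cw)\|^2}{b_\beta}\le\frac{\lambda_{\max}}{b_\beta}\{1-(w\cdot\beta)^2\}.
\end{equation}
Taking absolute values of the coordinates of a uniform unit vector $v$ produces a vector $w$ with law $\mu_+$, and $w\cdot\beta\ge|v\cdot\beta|$. The variable $1-(v\cdot\beta)^2$ has the Beta$((p-1)/2,1/2)$ law. Bound the factor $(1-x)^{-1/2}$ in its density below by one. With $\Gamma(\cdot)$ denoting the gamma function, we obtain for $0<a\le1$
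\begin{equation}\label{eq:cap}
\mu_+\{w:1-(w\cdot\beta)^2\le a^2\}\ge\frac{\Gamma(p/2)\,a^{p-1}}{\sqrt\pi\,\Gamma((p+1)/2)}\ge\sqrt{\frac2{\pi p}}\,a^{p-1}.
\end{equation}
Take $a^2=\epsilon b_\beta/\lambda_{\max}$ and apply Chernoff's bound.

\medskip\noindent(iii) In this part, constants may also depend on $p$ and $\Sigma$. Let $a=L^{-1/2}$, and take an $a$-net of $\mathcal S_p^+$ with at most $(3/a)^p$ points. The cap in \eqref{eq:cap} around a net point lies within distance $2a$ of that point. Since $Ba^{p-1}\ge\sqrt L$, Chernoff's bound and a union bound show that, with probability tending to one, every such cap contains a fraction at least $ca^{p-1}$ of the weights, for some $c>0$.

By \eqref{eq:angle}, part (i) then applies to every $\beta\in\pm\mathcal S_p^+$, with $\epsilon=O(1/L)$ and $m=cL^{-(p-1)/2}$. Since $z_\alpha^2\sim2L$, the first claim follows.

For the converse, $u(\mathcal S_p^+)$ has nonempty interior in the unit sphere. It therefore contains $J\asymp(\sqrt L/\ell)^{p-1}$ points $v_j$ at mutual distances at least $\ell/\sqrt L$. The cones
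\[
V_j=\big\{z\ne0:\big\|z/\|z\|-v_j\big\|<\ell/(2\sqrt L)\big\}
\]
are disjoint, so $\E_0(\varphi1_{V_j})\le\alpha/J$ for some $j$. Let $r=r_\varphi(v_j)\ge\sqrt L$, which we may assume to be finite.

Under $\Pb_{rv_j}$ we have $\|Z/\|Z\|-v_j\|\le2\|\xi\|/r$. Hence $\Pb_{rv_j}(V_j^c)\le\Pb(\|\xi\|\ge\ell/4)\le1/L$. Applying \eqref{eq:NP} to $\varphi1_{V_j}$ gives
\[
r\ge z'+y-O(1/L),\qquad z'=\Phi^{-1}(1-\alpha/J).
\]
By Mills' ratio, $z'^2=z_\alpha^2+2\log J+O(1)=z_\alpha^2+\{p-1+o(1)\}\ell$. The efficiency at $v_j$ is therefore at most
\[
(z_\alpha+y)^2/r^2\le1-\{p-1+o(1)\}\ell/(2L).\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:lower}}

In this section, constants may also depend on $\vartheta$ and $e_0$. We have $d=p-1$, and $u(w)\cdot u(w')$ is the sample correlation of the coordinates of $w$ and $w'$. Let $\varrho$ denote this correlation for independent $w,w'\sim\mu_+$.

\medskip\noindent\textit{Step 1: the overlap of two directions.}
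For every $c\in(0,1/2)$ there are $a_0,c'>0$ and $C'$, independent of $p$, such that
\begin{equation}\label{eq:overlap}
\Pb(|\varrho|>a_0)\le C'e^{-c'p},\qquad\E\big[e^{cp\varrho^2}1\{|\varrho|\le a_0\}\big]\le C'.
\end{equation}
To see this, note that $\varrho$ is the sample correlation of independent samples $(X_j)$ and $(Y_j)$ of standardized half-normal variables. Fix a small $\zeta>0$. Outside an event of probability $O(e^{-c_1p})$, where $c_1>0$, both sample variances are at least $1-\zeta$ and $|\bar Y|\le\zeta$. There,
\[
(1-\zeta)|\varrho|\le\Big|\frac1p\sum_jX_j(Y_j-\bar Y)\Big|\le\max_\pm\Big|\frac1p\sum_jX_j(Y_j\pm\zeta)\Big|.
\]
The last summands are independent, centered and subexponential, with variance $1+\zeta^2$. Fix $c_2\in(c,1/2)$. If $\zeta$ and then $a_0\le\sqrt{c_1}$ are small enough, Bernstein's inequality gives $\Pb(|\varrho|>a)=O(e^{-c_2pa^2})$ uniformly in $0\le a\le a_0$. Both bounds in \eqref{eq:overlap} follow.

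\medskip\noindent\textit{Step 2: reduction.}
Choose $\lambda$ and $\lambda'$ with
\[
\max(1,1/e_0)<\lambda<\lambda'<(1+\vartheta^2)/(2\vartheta).
\]
Put $h=\sqrt{L/d}\to0$, $s=2\lambda\sqrt{dL}=2\lambda dh$ and $\tau=\pi\cot(\pi\alpha)$. Let $Z=\sqrt s\,u+\xi$, where $u\sim\mu_+$, $\xi$ and the weights are independent. We shall prove that, with probability taken over all of them,
\begin{equation}\label{eq:goal}
\Pb(H>\tau)\to0.
\end{equation}
This suffices. Indeed, by Markov's inequality, $\Pb_{\sqrt su}(H>\tau)<\gamma$ for all $u$ outside a set whose mass tends to zero in probability. Rejection implies $H>\tau$, so Anderson's inequality gives $r_{\EN}(u)^2\ge s$ for these $u$. By \eqref{eq:chi}, $r_{\chi^2}^2\le(2+o(1))\sqrt{dL}$. The efficiency is then at most $1/\lambda+o(1)<e_0$.

\medskip\noindent\textit{Step 3: a fractional moment.}
Use \eqref{eq:overlap} with $c=\lambda/(2\lambda')$. Set $\Delta=d+s+\sqrt d\,L^{1/4}$ and
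\[
E=\{\|Z\|^2\le\Delta\}\cap\{\max_i|u\cdot u_i|\le a_0\}.
\]
By Chebyshev's inequality and $\log B=o(p)$, we have $\Pb(E)\to1$.

Let $b=2\vartheta h$ and $k=1-2(\lambda'-\vartheta)h\in(0,1)$, so that $1-k+b=2\lambda'h$. On $\{H>\tau\}$, subadditivity gives $\sum_i\{G(u_i\cdot Z)/(B\tau)\}^k>1$. On $E$, we have $G(u_i\cdot Z)\le C\sqrt d\,e^{(u_i\cdot Z)^2/2}$. With $x=u_1\cdot Z$ and $\varrho=u\cdot u_1$, it follows that
\[
\Pb(\{H>\tau\}\cap E)\le C\sqrt d\,B^{1-k}\tau^{-k}\,\E\big[e^{kx^2/2+b(\Delta-\|Z\|^2)/2}1\{|\varrho|\le a_0\}\big].
\]
Given $u$ and $u_1$, the variable $x$ is $N(\sqrt s\varrho,1)$. The variable $\|Z\|^2-x^2$ is independent of $x$, and is chi-squared with $d-1$ degrees of freedom and noncentrality $s(1-\varrho^2)$. The conditional expectation of the exponential is therefore
\[
\frac{(1+b)^{-(d-1)/2}}{\sqrt{1-k+b}}
\exp\Big\{\frac{b\Delta}2-\frac{bs}{2(1+b)}+\frac{s\varrho^2}2\Big(\frac1{1-k+b}-\frac1{1+b}\Big)\Big\}.
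\]
The term in $\varrho^2$ is at most $s\varrho^2/(4\lambda'h)\le cp\varrho^2$, so it contributes a bounded factor by \eqref{eq:overlap}. The logarithm of the remaining factors is at most
\[
\frac{db^2}4+\frac{sb^2}2+\vartheta L^{3/4}+O(\log d)=\vartheta^2L+o(L).
\]
Finally, $(1-k)\log B\le2(\lambda'-\vartheta)\vartheta L+o(L)$ and $k\log\tau=L+o(L)$. Hence
\[
\Pb(\{H>\tau\}\cap E)\le\exp\{(2\lambda'\vartheta-\vartheta^2-1+o(1))L\}\to0,
\]
which proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:complete}}

Let $\epsilon=C_1\ell/L$, $A=A_\varphi\cup A_\chi((1+\epsilon)L)$ and $\bar s=s_\chi((1+\epsilon)L)$. By Lemma~\ref{lem:boost} and \eqref{eq:chi}, a sufficiently large constant $C_1$ gives
\[
\Pb_0(A)\le\alpha L^{-4}.
\]
Note that $\bar s\le C(L+\sqrt{dL})$. For $u\in u(\mathcal W)$, put
\[
s_u=\min\{(1+\epsilon)r_\varphi(u)^2,\bar s\}\in[L,\bar s],\qquad
q_u=L\int_1^{1+1/L}\Lambda_{\lambda\sqrt{s_u}\,u}\,d\lambda,\qquad M_u=e^{3s_u}.
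\]
Let $Q_u$ be the probability measure with density $q_u$ relative to $\Pb_0$. Then
\begin{equation}\label{eq:Q}
Q_u(A)\ge\gamma-\eta,\qquad q_u(z)\le\frac{3L}{s_u}G(u\cdot z),\qquad Q_u(q_u>M_u)\le\eta.
\end{equation}
The first bound follows from Lemma~\ref{lem:boost} and \eqref{eq:chi}. The second follows from \eqref{eq:dom} on substituting $r=\lambda\sqrt{s_u}$. The third follows from $\E_0q_u^2\le e^{2s_u}$ and Markov's inequality.

\medskip\noindent\textit{Step 1: greedy selection of directions.}
Start with $F_0=0$. As long as some $u\in u(\mathcal W)$ has $Q_u(F_j\ge1)<\gamma-3\eta$, choose such a $u$ and set
\[
v_{j+1}=u,\qquad F_{j+1}=F_j+\min(q_u/M_u,1).
\]
Consider $\Psi_j=\E_0[1_A\min(F_j,2)]$, which is at most $2\Pb_0(A)$. On $\{F_j<1\}$ the increment is not truncated. Hence \eqref{eq:Q} gives
\[
\Psi_{j+1}-\Psi_j\ge\frac1{M_u}Q_u\big(A\cap\{F_j<1\}\cap\{q_u\le M_u\}\big)\ge\frac\eta{M_u}.
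\]
Since $M_u\le e^{3\bar s}$, the procedure stops after $J$ steps, where $1\le J\le e^{3\bar s}$. At that point,
\begin{equation}\label{eq:greedy}
\sum_{j=1}^J\frac1{M_{v_j}}\le\frac{2\alpha}{L^2},\qquad Q_u(F_J\ge1)\ge\gamma-3\eta\quad\text{for all }u\in u(\mathcal W).
\end{equation}

\medskip\noindent\textit{Step 2: level and power.}
Put $\omega_j=3L/(s_{v_j}M_{v_j})$, and define
\[
H_\omega=\sum_j\omega_jG(v_j\cdot Z),\qquad H_\omega^-=\sum_j\frac{\omega_j}{1-1/G(v_j\cdot Z)}.
\]
We have $\omega_j\le1/20$ and $\log\{e/(20\omega_j)\}\le4s_{v_j}$. By Lemma~\ref{lem:harm}(b) and \eqref{eq:greedy}, for every $\theta$,
\begin{equation}\label{eq:small}
\max\{\Pb_0(H_\omega>1/20),\,\Pb_\theta(H_\omega^->1/20)\}\le240L\sum_j\frac1{M_{v_j}}\le\alpha.
\end{equation}
By \eqref{eq:Q}, $H_\omega\ge F_J$. So for each $u\in u(\mathcal W)$ there is $\lambda\in[1,1+1/L]$ with $\Pb_{\lambda\sqrt{s_u}u}(H_\omega\ge1)\ge\gamma-3\eta$. Lemma~\ref{lem:recover}, applied to the convex set $\{H_\omega<1\}$, gives
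\begin{equation}\label{eq:pow}
\Pb_{ru}(H_\omega\ge1)\ge\gamma+\alpha\quad\text{for all }r\ge(1+1/L)^2\sqrt{s_u}.
\end{equation}

\medskip\noindent\textit{Step 3: random weights.}
Let $\Omega=\sum_j\omega_j\le1$. Let $\mu$ select the index $j$ with probability $\omega_j/\Omega\ge e^{-4\bar s}$ and return a fixed vector of $\mathcal W$ with direction $v_j$.

Suppose that $B\ge e^{5\bar s}\log(e/\delta)$. By Chernoff's bounds, every index has relative frequency between $\omega_j/(2\Omega)$ and $2\omega_j/\Omega$, except with probability at most
\[
2e^{3\bar s}\exp\{-e^{\bar s}\log(e/\delta)/8\}\le\delta.
\]
On this event, \eqref{eq:cot} gives
\[
\tfrac12H_\omega-4H_\omega^-\le\pi\Omega T\le2H_\omega.
\]
Consider the cutoff $t=1/(4\pi\Omega)$. Rejection implies $H_\omega>1/8$, so the test has level $\alpha$ by \eqref{eq:small}. The test rejects whenever $H_\omega\ge1$ and $H_\omega^-\le1/20$. By \eqref{eq:small} and \eqref{eq:pow}, its power is at least $\gamma$ in the range \eqref{eq:pow}. The exact critical value is at most $t$, so it gives at least the same power. Hence
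\[
r_{\EN}(u)^2\le(1+1/L)^4(1+C_1\ell/L)\,r_\varphi(u)^2\quad\text{for all }u\in u(\mathcal W),
\]
which proves the theorem. \qed

\end{document}
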